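# A Short Proof of Convergence for Client Sampling in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Although the effect of client sampling on federated learning (FL) is captured by a compact bound of Fraboni, Vidal, Kameni and Lorenzi, the derivation of this bound takes several pages and imports its client drift estimates from another work. We give a self-contained proof of about one page. Its only lemma is an induction showing that $K$ local steps equal one minibatch step, up to a small error in mean square. The quantity carried by the induction is the cost of sampling, and the quantity bounded in the inductive step is the bias of local work, so no other estimate of the local trajectories is needed. The proof covers the whole original range of learning rates, has explicit numerical constants, and shows that one term of the bound can be deleted.

## 1 Introduction

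In Federated Learning (FL), several clients train a common model while their data stay with them. The reference algorithm is FedAvg [McMahan et al., 2017]. In each round, a random group of clients runs $K$ steps of Stochastic Gradient Descent (SGD) from the global model, and the server moves along a weighted sum of their displacements.

For non-convex losses, guarantees under partial participation have mostly been established one sampling scheme at a time [Karimireddy et al., 2020; Wang et al., 2020; Yang et al., 2021; Jhunjhunwala et al., 2022]. Fraboni et al. [2021a, Theorem 1] gave a single bound for a class of unbiased schemes, in terms of the variances and covariances of the aggregation weights.

The proofs of such bounds that we know follow a common plan. The noise is first removed from each client update, which leaves the average of the exact gradients along a random local trajectory. Both the bias and the second moment of this average must then be controlled. Each is reduced to a separate estimate of client drift, and the three bounds are finally recombined.

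The contribution of this work is a proof of the theorem of Fraboni et al. in which these three estimates become one. First, we average over the sampling *before* removing the noise. The cost of sampling is then the mean squared displacement of a client, which is just its drift at step $K$. Second, we compare each local run with a minibatch step taken at the global model. One induction then bounds the displacement and the bias together. Beyond this, we use only the quadratic upper bound for smooth functions and the triangle and Cauchy–Schwarz inequalities.

Section 2 fixes the setting and credits the ideas we borrow. Section 3 states the theorem and applies it to common schemes. Section 4 compares the argument with earlier ones. The complete proof is in Appendix B.

## 2 Background

We describe the algorithm, then the sampling schemes, and then the existing tools.

### 2.1 Local work and server aggregation

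There are $n$ clients, with losses $\mathcal L_i$ and importances $p_i\ge0$ summing to one. The objective $\mathcal L=\sum_i p_i\mathcal L_i$ is bounded below, and we set $\Delta=\mathcal L(\theta^0)-\inf\mathcal L$. In round $t$, client $i$ computes

$$
y_{i,0}=\theta^t,\qquad y_{i,k+1}=y_{i,k}-\eta_l\big(\nabla\mathcal L_i(y_{i,k})+\xi_{i,k}\big),\quad 0\le k<K, \tag{1}
$$

where $\xi_{i,k}$ is the gradient noise. The server draws weights $\omega_i\ge0$, equal to zero for the clients it does not contact, and sets

$$
\theta^{t+1}=\theta^t+\eta_g\sum_{i=1}^n\omega_i\,(y_{i,K}-\theta^t). \tag{2}
$$

We write $\tilde\eta=\eta_g\eta_l$. As in Li et al. [2020], we define the run (1) for every client, contacted or not, which leaves (2) unchanged. The weight vector has the same law in every round and is independent of the past and of the current local runs.

### 2.2 Unbiased client samplings

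**Definition 1 (Unbiased Sampling).** A scheme is unbiased when $\mathbb E[\omega_i]=p_i$ for every $i$.

**Assumption 1 (Covariance).** The weights have finite variances, and for some $\alpha\in[0,1]$ we have $\operatorname{Cov}[\omega_i,\omega_j]=-\alpha p_ip_j$ whenever $i\ne j$.

The range of $\alpha$ is that of Fraboni et al. [2021a, Proposition 1]. We list it as a hypothesis because their bound can fail for $\alpha<0$ (Appendix A.1). Define

$$
\Sigma=\sum_i\operatorname{Var}[\omega_i],\qquad \gamma_i=\operatorname{Var}[\omega_i]+\alpha p_i^2\ge0,\qquad \gamma=\sum_i\gamma_i=\Sigma+\alpha\sum_ip_i^2 .
$$

Then $\mathbb E[\omega_i\omega_j]=(1-\alpha)p_ip_j+\gamma_i\mathbb I(i=j)$. For fixed vectors $x_i$, expanding the square therefore gives

$$
\mathbb E\Big\|\sum_i\omega_ix_i\Big\|^2=(1-\alpha)\Big\|\sum_ip_ix_i\Big\|^2+\sum_i\gamma_i\|x_i\|^2. \tag{3}
$$

### 2.3 Existing proof techniques

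Identity (3) is Lemma 1 of Fraboni et al. [2021a]. Completing the square to handle a biased direction is the usual step for biased SGD [Ajalloeian and Stich, 2020]. Treating a client update as a pseudo-gradient is also standard [Reddi et al., 2021], and Yang et al. [2021] remark that $K$ small steps should behave like one large step.

Client drift is commonly bounded by unrolling a recursion [Karimireddy et al., 2020; Reddi et al., 2021] or by solving an inequality for its sum over the local steps [Wang et al., 2020]. An induction for the drift appears in Morishita [2026, Lemma D.10]. For local reshuffling, Horváth et al. [2022] avoid the recursion and handle arbitrary sampling through a diagonal upper bound on the covariance.

Our tools are thus classical. The simplification comes from the order of the steps and the choice of induction hypothesis.

## 3 Convergence Guarantees

### 3.1 FL convergence under client sampling

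We keep the three assumptions that Fraboni et al. [2021a] place on the clients.

**Assumption 2 (Smoothness).** Every $\nabla\mathcal L_i$ is $L$-Lipschitz.

**Assumption 3 (Bounded Dissimilarity).** For some $\beta^2\ge1$ and $\kappa^2\ge0$, the inequality $\sum_iw_i\|\nabla\mathcal L_i(x)\|^2\le\beta^2\|\nabla\mathcal L(x)\|^2+\kappa^2$ holds for all $x$ and all positive $w_i$ with sum one.

**Assumption 4 (Gradient Noise).** Batches are drawn afresh. Given the earlier rounds and all local steps before step $k$, the noises $\xi_{1,k},\dots,\xi_{n,k}$ are independent and centered, each with second moment at most $\sigma^2$.

The following theorem is proved in Appendix B.

**Theorem 1 (FL convergence).** *Consider an unbiased scheme, and let Assumptions 1 to 4 hold. Suppose that*

$$
(4\beta^2+2)\,\eta_l^2L^2K^2\le1,\qquad (1-\alpha)\,\tilde\eta LK\le1,\qquad 3\beta^2\gamma\,\tilde\eta LK\le1. \tag{4}
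$$

*Then, for every $T\ge1$,*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le{}&\frac{48\,\Delta}{\tilde\eta KT}+168\,\tilde\eta L\Big[\Sigma+\sum_ip_i^2\Big]\sigma^2\\
&+28\,\eta_l^2L^2(K-1)\big(\sigma^2+K\kappa^2\big)+48\,\tilde\eta L\gamma K\kappa^2 .
\end{aligned}\tag{5}
$$

This contains Theorem 1 of Fraboni et al. [2021a]. For any $\eta_g$, conditions (4) hold once $\eta_l$ is small enough. They are the conditions of their Appendix B.4, written for FedAvg and with equality allowed. Every term of (5) appears in their bound, including the factor $K-1$ that cancels the drift when $K=1$.

Their bound has one more term, $\mathcal O(\tilde\eta\gamma(K-1)\sigma^2)$, which (5) shows to be unnecessary. For uniform sampling of equally important clients, this was known from Yang et al. [2021] and Jhunjhunwala et al. [2022]. We have not optimized the numerical constants.

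### 3.2 Application to common sampling schemes

**MD and Uniform sampling.** Multinomial Distribution (MD) sampling makes $m$ independent draws from $(p_i)$, each of weight $1/m$. Uniform sampling selects $m$ distinct clients and gives a selected client the weight $np_i/m$. The moments computed by Fraboni et al. [2021a] give the following coefficients in (4) and (5).

| Sampling | $\alpha$ | $\gamma$ | $\Sigma+\sum_ip_i^2$ |
|---|---|---|---|
| Full participation | $0$ | $0$ | $\sum_ip_i^2$ |
| MD | $\frac1m$ | $\frac1m$ | $\frac1m+\frac{m-1}{m}\sum_ip_i^2$ |
| Uniform | $\frac{n-m}{m(n-1)}$ | $\frac{n(n-m)}{m(n-1)}\sum_ip_i^2$ | $\frac nm\sum_ip_i^2$ |

**Other schemes.** The proof needs (3) only as an upper bound, so it applies beyond Assumption 1.

**Corollary 1.** *In Theorem 1, replace Assumption 1 by the requirement that (3) hold with "$\le$" for some $\alpha\le1$ and some $\gamma_i\ge0$. The result remains true with $\gamma=\sum_i\gamma_i$, and with $\gamma+(1-\alpha)\sum_ip_i^2$ in place of $\Sigma+\sum_ip_i^2$.*

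This covers Clustered sampling [Fraboni et al., 2021b] with the coefficients of MD sampling. With suitable $\gamma_i$, it covers every unbiased scheme with finite variances (Appendix A.2).

## 4 Comparison with earlier proofs

Let $h_i=\frac1K\sum_{k<K}\nabla\mathcal L_i(y_{i,k})$ be the average gradient along a local trajectory. The table compares our argument with the original one and with the recent analysis of Wang et al. [2026]. The latter treats uniform sampling under weaker noise and heterogeneity conditions, and we omit the lemmas that serve only this generality.

| Step | Fraboni et al. [2021a] | Wang et al. [2026] | This work |
|---|---|---|---|
| Sampling identity applied to | $h_i$ | $h_i$ | the update itself |
| Client drift | imported | Lemma 6 | Lemma 1, induction hypothesis |
| Bias of local work | Lemma 2, imported | within Lemma 4 | Lemma 1, inductive step |
| Second moment or spread of the $h_i$ | Lemma 3 | Lemma 7 | not needed |
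| Recombination | Theorem 2, five auxiliary quantities | Lemma 8 | one coefficient |

The last row reflects a further saving. Our bias and sampling errors are multiples of the same quantity, $\beta^2\|\nabla\mathcal L(\theta^t)\|^2+\kappa^2+\sigma^2/K$. Gradient size, heterogeneity and noise therefore stay together until the last step. No drift bound is substituted into a variance bound, so the mixed terms of order $\eta_g\eta_l^3$ found in Yang et al. [2021, Theorem 2] never arise.

The argument also avoids an incorrect step in the original proof. There, the expected inner product $U$ between the accumulated noise and the accumulated gradients is set to zero, although later gradients depend on earlier noise. For one client with $K=2$, $\mathcal L(x)=Lx^2/2$ and noise of variance $\sigma^2$,

$$
\mathbb E\big[(\xi_0+\xi_1)(\mathcal L'(y_0)+\mathcal L'(y_1))\big]=-\eta_lL\sigma^2 .
$$

We keep this correlation and bound it in (9).

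## 5 Conclusion

We have derived the client sampling theorem of Fraboni et al. from one induction and one descent inequality, for the same learning rates and with one term fewer. The reason is that sampling and local work both act through the displacement of the clients. Like the main theorem of that paper, our statement concerns plain local SGD. We have not treated the reweighted local solvers considered in its appendix.

## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- Y. Fraboni, R. Vidal, L. Kameni and M. Lorenzi. A general theory for client sampling in federated learning. arXiv:2107.12211, 2021a.
- Y. Fraboni, R. Vidal, L. Kameni and M. Lorenzi. Clustered sampling: Low-variance and improved representativity for clients selection in federated learning. *ICML*, 2021b.
- S. Horváth, M. Sanjabi, L. Xiao, P. Richtárik and M. Rabbat. FedShuffle: Recipes for better use of local work in federated learning. *TMLR*, 2022.
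- D. Jhunjhunwala, P. Sharma, A. Nagarkatti and G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. *UAI*, 2022.
- S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- X. Li, K. Huang, W. Yang, S. Wang and Z. Zhang. On the convergence of FedAvg on non-IID data. *ICLR*, 2020.
- H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- G. Morishita. Who trains matters: Federated learning under enrollment and participation selection biases. arXiv:2604.26604, 2026.
- S. J. Reddi et al. Adaptive federated optimization. *ICLR*, 2021.
- J. Wang, Q. Liu, H. Liang, G. Joshi and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020.
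- Z. Wang, K. Huang, K. H. Johansson and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.
- H. Yang, M. Fang and J. Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. *ICLR*, 2021.

## A Calculations for Sampling Schemes

The proof of Theorem 1 does not use this appendix.

### A.1 The range of $\alpha$

If two clients have positive importance, $\alpha\le1$ follows from $\mathbb E[\omega_i\omega_j]\ge0$. The condition $\alpha\ge0$ is not automatic, and it cannot simply be dropped.

Take $p=(\frac13,\frac23)$, a uniform random sign $Z$, and the weights $\omega_1=\frac{1+Z}3$ and $\omega_2=\frac{4+Z}6$. This scheme is unbiased, with $\alpha=-\frac14$, $\Sigma=\frac5{36}$ and $\gamma=0$. Let $\mathcal L_1(x)=\frac12(x+2)^2$, $\mathcal L_2(x)=\frac12(x-1)^2$, $K=1$ and $\sigma=0$. Then $\mathcal L'(x)=x$, and Assumptions 2 to 4 hold with $L=1$, $\beta^2=2$ and $\kappa^2=8$.

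Both (5) and the original bound would reduce to $\mathcal O(1/T)$. However, $\theta^{t+1}=(1-\tilde\eta)\theta^t-\tilde\eta Z(\theta^t+1)/2$, so

$$
\mathbb E\big[(\theta^{t+1})^2\big]\ge\min_x\Big[(1-\tilde\eta)^2x^2+\tfrac14\tilde\eta^2(x+1)^2\Big]>0
$$

for every $t$ and every $\tilde\eta\in(0,1)$. The average squared gradient does not tend to zero.

### A.2 Schemes covered by Corollary 1

Write $\bar x=\sum_ip_ix_i$.

**Clustered sampling.** Here $\sum_i\omega_ix_i=\frac1m\sum_{k=1}^mx_{l_k}$, where the indices $l_k$ are independent and $\sum_k\mathbb P(l_k=i)=mp_i$. By independence and Jensen's inequality,

$$
\mathbb E\Big\|\sum_i\omega_ix_i\Big\|^2-\|\bar x\|^2=\frac1{m^2}\sum_k\big(\mathbb E\|x_{l_k}\|^2-\|\mathbb Ex_{l_k}\|^2\big)\le\frac1m\sum_ip_i\|x_i\|^2-\frac1m\|\bar x\|^2 .
$$

We may thus take $\alpha=1/m$ and $\gamma_i=p_i/m$, as in Fraboni et al. [2021a, Lemma 4].

**Arbitrary unbiased sampling.** The same left-hand side equals $\sum_{i,j}\operatorname{Cov}[\omega_i,\omega_j]\langle x_i,x_j\rangle$. Since $2|\langle x_i,x_j\rangle|\le\|x_i\|^2+\|x_j\|^2$, we may take $\alpha=0$ and $\gamma_i=\sum_j|\operatorname{Cov}[\omega_i,\omega_j]|$.

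## B FL Convergence

### B.1 Notations

Fix a round $t$. Until the final summation, all expectations are conditional on the earlier rounds. For a random vector $X$, let $|X|=(\mathbb E\|X\|^2)^{1/2}$ denote its $L^2$ norm. Set

$$
G=\nabla\mathcal L(\theta^t),\qquad V^2=\beta^2\|G\|^2+\kappa^2+\frac{\sigma^2}K,\qquad \varepsilon^2=\eta_l^2L^2K(K-1).
$$

The first condition in (4) gives $\varepsilon^2\beta^2\le\frac14$ and $\varepsilon^2\le\frac16$. In particular, $(1+\varepsilon)^2\le2$.

Using (1), we split the normalized displacement of client $i$ into a minibatch part and an error:

$$
d_{i,k}:=\frac{\theta^t-y_{i,k}}{\eta_lK}
=\underbrace{\frac1K\sum_{j<k}\big(\nabla\mathcal L_i(\theta^t)+\xi_{i,j}\big)}_{b_{i,k}}
+\underbrace{\frac1K\sum_{j<k}\big(\nabla\mathcal L_i(y_{i,j})-\nabla\mathcal L_i(\theta^t)\big)}_{e_{i,k}} .
$$

By Assumption 4, the $\xi_{i,j}$ are centered and pairwise orthogonal in $L^2$. Letting $w_i\to1$ in Assumption 3 gives $\|\nabla\mathcal L_i(\theta^t)\|^2\le\beta^2\|G\|^2+\kappa^2$. Hence, for $k\le K$,

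$$
|b_{i,k}|^2\le\frac{k^2\|\nabla\mathcal L_i(\theta^t)\|^2+k\sigma^2}{K^2}\le\frac kKV^2. \tag{6}
$$

### B.2 A Useful Lemma

**Lemma 1.** *For every client $i$ and every $0\le k\le K$,*

$$
|e_{i,k}|^2\le\varepsilon^2\,\frac kKV^2\qquad\text{and}\qquad|d_{i,k}|^2\le2\,\frac kKV^2. \tag{7}
$$

*Proof.* Both vectors vanish for $k=0$. Suppose that (7) holds at all steps $j<k$. By Cauchy–Schwarz, smoothness and $\sum_{j<k}2j=k(k-1)$,

$$
|e_{i,k}|^2\le k\,\eta_l^2L^2\sum_{j<k}|d_{i,j}|^2\le\eta_l^2L^2k(k-1)\,\frac kKV^2\le\varepsilon^2\,\frac kKV^2 .
$$

The triangle inequality and (6) then give $|d_{i,k}|^2\le(1+\varepsilon)^2\frac kKV^2\le2\frac kKV^2$. ∎

### B.3 Proof of Theorem 1

Write $\tau=\tilde\eta K$ and $d_i=d_{i,K}$, so that $\theta^{t+1}=\theta^t-\tau\sum_i\omega_id_i$. The full-participation direction is

$$
\sum_ip_id_i=G+e+\nu,\qquad e=\sum_ip_ie_{i,K},\qquad \nu=\frac1K\sum_i\sum_{j<K}p_i\xi_{i,j}.
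$$

Lemma 1 gives $|e|\le\varepsilon V$. The noise $\nu$ is centered, and $|\nu|^2\le\frac{\sigma^2}K\sum_ip_i^2$ by orthogonality.

**One round.** Let $\lambda=(1-\alpha)L\tau$, which lies in $[0,1]$ by (4). We apply the smoothness bound $\mathcal L(x+u)\le\mathcal L(x)+\langle\nabla\mathcal L(x),u\rangle+\frac L2\|u\|^2$. We average over the weights with (3), and then over the local runs:

$$
\frac2\tau\,\mathbb E\big[\mathcal L(\theta^{t+1})-\mathcal L(\theta^t)\big]\le-2\,\mathbb E\langle G,G+e\rangle+\lambda|G+e+\nu|^2+L\tau\sum_i\gamma_i|d_i|^2. \tag{8}
$$

We have $\mathbb E\langle G,\nu\rangle=0$ and $2\,\mathbb E\langle e,\nu\rangle\le\frac16|e|^2+6|\nu|^2$. Since $0\le\lambda\le1$, it follows that

$$
\lambda|G+e+\nu|^2\le|G+e|^2+\tfrac16|e|^2+7\lambda|\nu|^2. \tag{9}
$$

Insert (9) in (8), and use the identity $|G+e|^2-2\,\mathbb E\langle G,G+e\rangle=|e|^2-\|G\|^2$. With $|e|^2\le\varepsilon^2V^2$ and $|d_i|^2\le2V^2$, we obtain

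$$
\frac2\tau\,\mathbb E\big[\mathcal L(\theta^{t+1})-\mathcal L(\theta^t)\big]\le-\|G\|^2+\rho V^2+7\lambda|\nu|^2,\qquad\rho=\tfrac76\varepsilon^2+2L\tau\gamma. \tag{10}
$$

**Summing over rounds.** By (4), $\rho\beta^2\le\frac7{24}+\frac23=\frac{23}{24}$. The total coefficient of $\|G\|^2$ in (10) is therefore at most $-\frac1{24}$. We take full expectations, which are finite by induction on $t$ because $\mathcal L$ is bounded below, and average over $t<T$:

$$
\frac1{24\,T}\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le\frac{2\Delta}{\tilde\eta KT}+\Big[\tfrac76\eta_l^2L^2(K-1)+2\tilde\eta L\gamma\Big]\big(\sigma^2+K\kappa^2\big)+7\tilde\eta L(1-\alpha)\sigma^2\sum_ip_i^2 .
$$

Finally,

$$
2\gamma+7(1-\alpha)\sum_ip_i^2\le7\Big[\gamma+(1-\alpha)\sum_ip_i^2\Big]=7\Big[\Sigma+\sum_ip_i^2\Big],
$$

and multiplying by $24$ gives (5). ∎

*Remark.* The bound on each individual gradient only shortens the notation. Lemma 1 holds, with the same proof, for $V_i^2=\|\nabla\mathcal L_i(\theta^t)\|^2+\sigma^2/K$ in place of $V^2$. This gives $|e|^2\le\varepsilon^2\sum_ip_iV_i^2$ and $\sum_i\gamma_i|d_i|^2\le2\sum_i\gamma_iV_i^2$. Assumption 3 is thus needed only for the weights $p_i$ and, when $\gamma>0$, the weights $\gamma_i/\gamma$.

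### B.4 Proof of Corollary 1

Up to its last equality, the proof in B.3 uses only the following facts about the weights: unbiasedness, the upper bound in (3), $\alpha\le1$ and $\gamma_i\ge0$. Omitting that equality gives the corollary. ∎
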